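# A SHARP THRESHOLD FOR THE ORDER OPTIMALITY OF THE REGULARIZING LEVENBERG-MARQUARDT SCHEME UNDER BOUNDED RANGE INVARIANCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the regularizing Levenberg-Marquardt scheme for nonlinear ill-posed problems with $F'(x)=R(x)F'(x^\dagger)$, where $R(x)$ and its inverse are merely bounded, with condition number at most $K$. For any given source exponent $\nu<2K/(1+K)^2$ the scheme is of optimal order, provided that a tangential cone condition holds at $x^\dagger$ with a small enough constant. This threshold is sharp whenever the residual reduction factor of the scheme exceeds $2K/(1+K^2)$. For $p$-convex penalties in reflexive Banach spaces we obtain the rate of Tikhonov regularization under a corresponding range of variational source conditions, and under all concave ones if, in addition, $R$ is square Dini continuous at $x^\dagger$.

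**1. Introduction.** The regularizing Levenberg-Marquardt scheme of Hanke [**6**] is an inexact Newton method for a nonlinear ill-posed equation $F(x)=y$. Each step makes the smallest correction that reduces the linearized residual by a fixed factor $\rho<1$, and the discrepancy principle ends the iteration.

Rieder [**17**] obtained suboptimal convergence rates for this method. Hanke [**7**] then proved order optimality for small source elements and source exponents $0<\nu\le1/2$, and Jin [**13**] extended this to other inner iterations and to Hilbert scales. Hanke's theorem rests on the strong Scherzer condition from [**8**]: $F'(x)=R(x)F'(x^\dagger)$, with $\|R(x)-I\|\le C\|x-x^\dagger\|$. He interprets it in [**7**, Proposition 3.1] as saying that all derivatives smooth in the same way. That interpretation needs only bounds for $R(x)$ and its inverse. The proof of the rates, in contrast, treats the nonlinearity as a vanishing perturbation of a linear method.

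A stated aim of [**7**] was to give the scheme a theory comparable to that of the iteratively regularized Gauß-Newton method. Two substantial differences remain. First, the Gauß-Newton method is of optimal order even if $R(x)-I$ is only small and does not tend to zero [**2, 16**]. Second, its rates extend to convex penalties and variational source conditions [**10, 15**]. Levenberg-Marquardt schemes with convex penalties are known to converge [**1, 14**], and Ishida and Nagayasu [**12**] have derived rates in Banach spaces from a Hölder stability estimate. Under variational source conditions, however, we are aware of rates only for linear problems, due to Frick and Grasmair [**5**].

This paper addresses both points. The first difference turns out to be genuine. If $R(x)$ is only known to be bounded and boundedly invertible, with condition number at most $K$, then the critical source exponent is

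$$\nu_K=\frac{2K}{(1+K)^2}.$$

Below $\nu_K$ the scheme is of optimal order, given a cone condition with a small enough constant. Above $\nu_K$ it is not, in general, if $\rho>2K/(1+K^2)$. For every $\rho$ and every $K>1$ it can saturate below $\nu=1/2$. The second difference can be removed: for $p$-convex penalties the scheme attains the rate of Tikhonov regularization below a corresponding threshold, and the threshold disappears under a continuity assumption much weaker than that of [**7**]. The precise statements are at the end of Section 2.

Section 3 bounds the angle between a step and the linearized residual. Section 4 turns this into a monotonicity property of a dual recursion, and Section 5 contains an induction over the size of the residual. The rates follow in Section 6, and the counterexamples in Section 7.

Several ingredients are borrowed. The monotonicity of the error goes back to [**6, 14**]. For linear problems, the dual interpretation as a proximal point method is classical, cf. [**5**], and the dual form of variational source conditions is familiar from the work of Flemming, cf. [**4**]. Lemma 3.2 is a form of the Kantorovich-Wielandt inequality [**11**]. A monotone product of an error and a coefficient norm, as in Lemma 4.2, appears in the analysis of greedy algorithms by DeVore and Temlyakov [**3**].

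**2. Setting of the problem.** Let $\mathcal X$ be a real reflexive Banach space, $\mathcal Y$ a real Hilbert space, and $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ Gâteaux differentiable. We assume that

$$F(x^\dagger)=y,\qquad \|y^\delta-y\|\le\delta,\qquad\delta>0. \tag{2.1}$$

The penalty $\Theta:\mathcal X\to(-\infty,\infty]$ is convex, lower semicontinuous, and finite at $x^\dagger$. It is also *$p$-convex* for some $p\ge2$, that is, its Bregman distance satisfies

$$D_\xi(\tilde x,x):=\Theta(\tilde x)-\Theta(x)-\langle\xi,\tilde x-x\rangle\ge c_\Theta\|\tilde x-x\|^p,\qquad \xi\in\partial\Theta(x), \tag{2.2}$$

with $c_\Theta>0$. For example, one may add a total variation term and convex constraints to the squared $L^2$ norm. The *classical case* is that of a Hilbert space $\mathcal X$ with $\Theta=\frac12\|\cdot\|^2$.

Fix $0<\rho<1$, $\tau>1$, an initial guess $x_0$, and $\xi_0\in\partial\Theta(x_0)$. Write $r_n=\|F(x_n)-y^\delta\|$. The next iterate is

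$$x_{n+1}=\operatorname{argmin}\bigl\{D_{\xi_n}(x,x_n):\ \|F(x_n)+F'(x_n)(x-x_n)-y^\delta\|\le\rho r_n\bigr\}. \tag{2.3}$$

With $z_n=F(x_n)+F'(x_n)(x_{n+1}-x_n)-y^\delta$, the optimality conditions read

$$\xi_{n+1}:=\xi_n-\alpha_n^{-1}F'(x_n)^*z_n\in\partial\Theta(x_{n+1}),\qquad \|z_n\|=\rho r_n, \tag{2.4}$$

for some $\alpha_n>0$. Any such $\alpha_n$ may be used to define $\xi_{n+1}$. The iteration stops at the first index $N$ with $r_N\le\tau\delta$. In the classical case this is exactly the scheme of [**6, 7**].

Let $T=F'(x^\dagger)$, and let $\mathcal Y_0$ be the closure of its range. Our assumptions concern the convex set

$$\mathcal B=\{x:\ \Theta(x)<\infty,\ c_\Theta\|x-x^\dagger\|^p\le D_{\xi_0}(x^\dagger,x_0)\},$$

which we require to lie in $\mathcal D(F)$. In the classical case it is the ball of radius $\|x_0-x^\dagger\|$ about $x^\dagger$. For $x\in\mathcal B$ we assume *bounded range invariance*,

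$$F'(x)=R(x)T,\qquad \|R(x)\|,\ \|R(x)^{-1}\|\le c_0,\qquad \|R(x)\|\,\|R(x)^{-1}\|\le K, \tag{2.5}$$

where $R(x):\mathcal Y_0\to\mathcal Y$ is linear and injective, and the inverse is taken on its range. This just says that $\|F'(x)h\|$ and $\|Th\|$ are uniformly equivalent; one can always take $K=c_0^2$. We also assume the tangential cone condition at $x^\dagger$,

$$\|F(x)-y-F'(x)(x-x^\dagger)\|\le\eta\|F(x)-y\|,\qquad x\in\mathcal B, \tag{2.6}$$

and the usual coupling of the parameters,

$$\eta+\frac{1+\eta}{\tau}<\rho. \tag{2.7}$$

Define

$$\Lambda=K\sqrt{\frac{\rho+\eta}{\rho-\eta}},\qquad \nu_*=\frac{2\Lambda}{(1+\Lambda)^2}. \tag{2.8}$$

As an example, let $F:L^2(\Omega)\to H_0^1(\Omega)$, with $\Omega$ bounded, map $x$ to the solution of $-\operatorname{div}W'(\nabla u)=x$, where $W\in C^2$ and $I\le W''\le kI$ with $k<2$. With the norm $\|\nabla\cdot\|_{L^2}$ we have $F'(x)=A_x^{-1}(-\Delta)^{-1}$ and $F(x)-y=\bar A^{-1}(-\Delta)^{-1}(x-x^\dagger)$, where $A_x$ and $\bar A$ are selfadjoint and lie between $I$ and $kI$. Hence (2.5) and (2.6) hold on all of $L^2(\Omega)$, with $c_0=k$, $K=k^2$, and $\eta=k-1$. No pointwise control of $\nabla u$ is needed.

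**Theorem 2.1.** *In the classical case assume* (2.5)–(2.7), *and let $x_0-x^\dagger=(T^*T)^\nu w$ with $0<\nu<\nu_*$. Then the scheme is well defined, it terminates, and*

$$\|x_N-x^\dagger\|\le C\|w\|^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}, \tag{2.9}$$

*where $C$ depends only on $\nu,c_0,K,\eta,\rho$, and $\tau$.*

Note that $\nu_*\to\nu_K$ as $\eta\to0$. If $\rho\tau>1$ and the cone constant is $O(\|x-x^\dagger\|)$, as in [**6**], then any given $\nu<\nu_K$ is covered once $x_0$ is close enough to $x^\dagger$.

For general penalties put $\Theta_0=\Theta-\langle\xi_0,\cdot\rangle$. We use a variational source condition (cf. [**9**]),

$$E(x)\le\Theta_0(x)-\Theta_0(x^\dagger)+\varphi(\|T(x-x^\dagger)\|),\qquad x\in\mathcal B. \tag{2.10}$$

Here $E\ge0$ is any error functional, and $\varphi\not\equiv0$ is concave and nondecreasing with $\varphi(0)=0$. By (2.5) and (2.6), using $\|F(x)-y\|$ in place of $\|T(x-x^\dagger)\|$ only changes $\varphi$ by a constant factor. Under such a condition Tikhonov regularization has the rate $O(\varphi(\delta))$.

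**Theorem 2.2.** *Assume* (2.2), (2.5)–(2.7), *and* (2.10), *together with one of the following:*

(a) *$\varphi(s)/s^q$ is nonincreasing for some $q<2\nu_*$;*

(b) *$\|R(x)-I\|\le\omega(\|x-x^\dagger\|)$ on $\mathcal B$, where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and $\int_0^1\omega(t)^2\,dt/t<\infty$.*

*Then the scheme is well defined, it terminates, and*

$$E(x_N)+D_{\xi_N}(x^\dagger,x_N)\le C\varphi(\delta)$$

*with $C$ independent of $\delta$ and $y^\delta$.*

In the classical case, the interpolation inequality and Young's inequality show that $x_0-x^\dagger=(T^*T)^\nu w$ with $\nu\le1/2$ implies (2.10) with $E=0$ and $\varphi(s)=(\|w\|s^{2\nu})^{2/(2\nu+1)}$. Also, (b) implies (2.5)–(2.7) if $\rho\tau>1$ and $x_0$ is close to $x^\dagger$. The rates of [**7**] are therefore the special case $\omega(t)=Ct$.

The last theorem shows that the thresholds belong to the method and not to our proof. We write $p'=p/(p-1)$.

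**Theorem 2.3.** *Let $K>1$, and let $\eta>0$, $\rho$, and $\tau$ satisfy* (2.7). *Assume that either*

(a) *$p\ge2$ and $\nu_K<\nu_0\le\rho/(1+\rho)$, or*

(b) *$p=2$ and $\nu_0<1/2$ is sufficiently close to $1/2$, depending on $K$ and $\rho$.*

*Then there are a continuously Fréchet differentiable $F:\ell^2\to\ell^2$ and an initial guess $x_0$ with the following properties. We have $x^\dagger=0$ and $y=0$, and $T$ is compact, selfadjoint, and injective. Conditions* (2.5) *and* (2.6) *hold on all of $\ell^2$, with $c_0=K$ and even with $\eta\min\{1,\|x\|\}$ in place of $\eta$. The vector $x_0$ is a finite combination of eigenvectors of $T$. For $\Theta=\|\cdot\|^p/p$, $y^\delta=y$, and all small $\delta$,*

$$\|x_N-x^\dagger\|^p\ge c\,\delta^\chi,\qquad \chi=\frac{2p'\nu_0}{2p'\nu_0+1-2\nu_0},\qquad c>0. \tag{2.11}$$

*The example can be chosen with $\|x_0\|$ arbitrarily small.*

The range in (a) is nonempty exactly when $\rho>2K/(1+K^2)$. For $p=2$, (2.11) bounds the error from below by a multiple of $\delta^{2\nu_0/(2\nu_0+1)}$, although every Hölder source condition holds. For these $\rho$, therefore, (2.9) can fail for each $\nu>\nu_K$, however small $\eta$ is. The examples also satisfy (2.10) with $\varphi(s)=Cs^q$ for every $0<q\le1$. Since $\chi\to2\nu_0$ as $p\to\infty$, the limiting threshold $2\nu_K$ in Theorem 2.2(a) is sharp for these $\rho$ as well, within our class of penalties.

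We do not decide the borderline case $\nu=\nu_K$. Nor do we determine the exact threshold for $\rho\le2K/(1+K^2)$, or its exact dependence on $\eta$.

**3. Some auxiliary results.** In Sections 3 to 6 we assume (2.2) and (2.5)–(2.7). We abbreviate

$$e_n=x_n-x^\dagger,\qquad d_n=D_{\xi_n}(x^\dagger,x_n),\qquad R_n=R(x_n).$$

We write $\hat u=u/\|u\|$, and $C$ denotes a generic constant independent of $n$, $\delta$, and $y^\delta$.

**Proposition 3.1.** *The scheme is well defined and terminates. Its iterates lie in $\mathcal B$, and $d_0\ge d_1\ge\dots\ge d_N$. For $n<N$,*

$$\|z_n-R_nTe_{n+1}\|\le\sigma_n\|z_n\|,\qquad \sigma_n:=\frac{\eta+(1+\eta)\delta/r_n}{\rho}\le\bar\sigma:=\frac{\eta+(1+\eta)/\tau}{\rho}<1. \tag{3.1}$$

*Moreover, with $c_1=(1-\bar\sigma)\rho/c_0$,*

$$\|Te_{n+1}\|\ge c_1r_n\ge c_1\delta\quad(n<N),\qquad \|Te_n\|\le2c_0(r_n+\delta)\quad(n\le N). \tag{3.2}$$

*Proof.* We have $x_0\in\mathcal B$. Suppose that $x_n\in\mathcal B$, $d_n\le d_0$, and $r_n>\tau\delta$. By (2.6),

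$$\|F(x_n)-F'(x_n)e_n-y^\delta\|\le\eta(r_n+\delta)+\delta=\sigma_n\rho r_n<\rho r_n. \tag{3.3}$$

Thus $x^\dagger$ is a Slater point for (2.3). The objective is coercive and weakly lower semicontinuous, so there are a minimizer and a Lagrange multiplier. The multiplier is positive, because the unconstrained minimizer $x_n$ is infeasible. This gives (2.4), and $x_{n+1}$ is unique by (2.2).

The vector on the left of (3.3) equals $z_n-R_nTe_{n+1}$, which proves (3.1). In particular $\langle z_n,R_nTe_{n+1}\rangle>0$, and so

$$d_n-d_{n+1}=D_{\xi_n}(x_{n+1},x_n)+\alpha_n^{-1}\langle z_n,R_nTe_{n+1}\rangle\ge c_\Theta\|x_{n+1}-x_n\|^p.$$

Hence $d_{n+1}\le d_0$ and $x_{n+1}\in\mathcal B$. As $(1-\rho)\tau\delta\le c_0\|T\|\|x_{n+1}-x_n\|$, only finitely many steps are possible. The two parts of (3.2) follow from (3.1) and (2.6), respectively. □

**Lemma 3.2.** *Let $R:\mathcal Y_0\to\mathcal Y$ have condition number at most $K$, and let $\|z-Rg\|\le\sigma\|z\|$ with $z\ne0$ and $\sigma<1$. Then*

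$$\langle R^*z,g\rangle\ge\kappa(\sigma)\|R^*z\|\|g\|>0,\qquad \kappa(\sigma)=\frac{2\Lambda_\sigma}{1+\Lambda_\sigma^2},\quad\Lambda_\sigma=K\sqrt{\frac{1+\sigma}{1-\sigma}}.$$

*Proof.* The angle between $z$ and $b=Rg$ is acute, and its sine is at most $\sigma$. The operator $M=I+\hat z\otimes\hat z-\hat b\otimes\hat b$ therefore has its spectrum in $[1-\sigma,1+\sigma]$, and it maps $b$ to a positive multiple of $z$. Thus $H=R^*MR$ maps $g$ to a positive multiple of $R^*z$. After rescaling, $I\le H\le\Lambda_\sigma^2I$. From $(H-I)(\Lambda_\sigma^2I-H)\ge0$ we obtain

$$(1+\Lambda_\sigma^2)\langle Hg,g\rangle\ge\|Hg\|^2+\Lambda_\sigma^2\|g\|^2\ge2\Lambda_\sigma\|Hg\|\|g\|.\qquad\square$$

**4. Analysis of the dual recursion.** By (2.4) and (2.5),

$$\xi_n=\xi_0+T^*\lambda_n,\qquad\text{where}\quad\lambda_0=0,\quad\lambda_{n+1}=\lambda_n-v_n,\quad v_n=\alpha_n^{-1}R_n^*z_n.$$

Let $\theta_n$ be the angle between $v_n$ and $Te_{n+1}$. Section 3 shows that

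$$\cos\theta_n\ge\kappa(\sigma_n)\ge\kappa_0:=\kappa(\bar\sigma)>0,\qquad n<N. \tag{4.1}$$

No information on the size of $\alpha_n$ will be needed.

We view $(\lambda_n)$ as a descent sequence for a convex functional $f:\mathcal Y\to[0,\infty]$, and write $f_n=f(\lambda_n)$. For Theorem 2.1, where we may assume $w\neq0$, we take

$$f(\lambda)=\|e_0+T^*\lambda\|,\qquad g_n=Te_n/\|e_n\|,\qquad\varphi(s)=\|w\|s^{2\nu}. \tag{4.2}$$

For Theorem 2.2 we take

$$f(\lambda)=\sup_{x\in\mathcal B}\bigl\{\langle\lambda,T(x-x^\dagger)\rangle-\Theta_0(x)+\Theta_0(x^\dagger)\bigr\},\qquad g_n=Te_n. \tag{4.3}$$

**Lemma 4.1.** *We have $f_n=\|e_n\|$ in case* (4.2), *and $f_n=d_n$ in case* (4.3). *In both cases $0\neq g_n\in\partial f(\lambda_n)$ for $1\le n\le N$, and for every $s>0$ there is $\mu_s\in\mathcal Y$ with*

$$f(\mu_s)\le\varphi(s),\qquad\|\mu_s\|\le\varphi(s)/s. \tag{4.4}$$

*In case* (4.3) *we also have*

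$$E(x_n)+d_n\le\langle\lambda_n,g_n\rangle+\varphi(\|g_n\|),\qquad0\le n\le N. \tag{4.5}$$

*Proof.* By (3.2), $Te_n\neq0$ for $n\ge1$. In case (4.2) the claims about $f_n$ and $g_n$ follow from $e_n=e_0+T^*\lambda_n$. If $P$ is the spectral projection of $T^*T$ for $(s^2,\infty)$, then $\mu_s=-T(T^*T)^{\nu-1}Pw$ satisfies (4.4).

In case (4.3) we have $T^*\lambda_n\in\partial\Theta_0(x_n)$, so the supremum defining $f_n$ is attained at $x_n$. This gives $f_n=d_n$, $g_n\in\partial f(\lambda_n)$, and, with (2.10), inequality (4.5). Now put $t=\varphi(s)/s$ and

$$V(z)=\inf_{x\in\mathcal B}\bigl\{\Theta_0(x)-\Theta_0(x^\dagger)+t\|T(x-x^\dagger)-z\|\bigr\}.$$

Since $\varphi(r)\le\varphi(s)+tr$ for all $r\ge0$, condition (2.10) yields $-\varphi(s)\le V(0)\le0$. The function $V$ is convex and Lipschitz with constant $t$, so there is $\mu_s\in\partial V(0)$ with $\|\mu_s\|\le t$. For $x\in\mathcal B$,

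$$\Theta_0(x)-\Theta_0(x^\dagger)\ge V(T(x-x^\dagger))\ge-\varphi(s)+\langle\mu_s,T(x-x^\dagger)\rangle,$$

which means that $f(\mu_s)\le\varphi(s)$. □

Given a comparison element $\mu$ with $f(\mu)<\infty$, we set

$$a_n=\|\lambda_n-\mu\|,\qquad h_n=f_n-f(\mu).$$

By convexity,

$$f_n-f_{n+1}\ge\langle g_{n+1},v_n\rangle>0,\qquad h_{n+1}\le\langle g_{n+1},\lambda_{n+1}-\mu\rangle\le\|g_{n+1}\|a_{n+1}. \tag{4.6}$$

When $\theta_n>0$ the distance $a_n$ may grow. The next lemma limits this growth in terms of the decrease of $h_n$.

**Lemma 4.2.** *Let $h_{n+1}>0$ and $\cos\theta_n\ge\kappa$, where $0<\kappa<1$. Then*

$$h_{n+1}a_{n+1}^\gamma\le h_na_n^\gamma\quad\text{with}\quad\gamma=\frac{2\kappa}{1-\kappa},\qquad\text{and}\qquad a_{n+1}\le\frac{a_n}{\cos\theta_n}. \tag{4.7}$$

*Proof.* Write $g=g_{n+1}$, $v=v_n$, and $u_t=\lambda_{n+1}-\mu+tv$ for $0\le t\le1$. By (4.6), $\langle g,u_t\rangle\ge h_{n+1}>0$. We compute

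$$\frac{d}{dt}\log\bigl(\langle g,u_t\rangle\|u_t\|^\gamma\bigr)=\frac{\|v\|}{\langle\hat g,u_t\rangle}\Bigl(\langle\hat g,\hat v\rangle+\gamma\langle\hat g,\hat u_t\rangle\langle\hat u_t,\hat v\rangle\Bigr).$$

The reflection $I-2\hat u_t\otimes\hat u_t$ is an isometry, whence

$$2\langle\hat g,\hat u_t\rangle\langle\hat u_t,\hat v\rangle\ge\langle\hat g,\hat v\rangle-1\ge\kappa-1.$$

The bracket is thus at least $\kappa-\gamma(1-\kappa)/2=0$. Together with (4.6) this gives

$$\Bigl(\frac{a_{n+1}}{a_n}\Bigr)^\gamma\le\frac{\langle g,u_1\rangle}{\langle g,u_0\rangle}\le1+\frac{\langle g,v\rangle}{h_{n+1}}\le\frac{h_n}{h_{n+1}}.$$

Finally, $\langle g,u_0\rangle>0$ implies $\langle\hat u_0,\hat v\rangle\ge-\sin\theta_n$. Hence

$$a_n^2\ge a_{n+1}^2-2a_{n+1}\|v\|\sin\theta_n+\|v\|^2\ge a_{n+1}^2\cos^2\theta_n.\qquad\square$$

We also need two bounds that do not depend on the sign of $h_n$.

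**Lemma 4.3.** *Let $m<n$, and suppose that $\cos\theta_k\ge\kappa>0$ and $\|g_{k+1}\|\ge s>0$ for $m\le k<n$. Then*

$$a_{m+1}\le\frac1\kappa\Bigl(2a_m+\frac{f(\mu)}s\Bigr),\qquad\|\lambda_n-\lambda_m\|\le\frac{f_m}{\kappa s}. \tag{4.8}$$

*Proof.* By (4.6) and $f\ge0$,

$$\kappa\|g_{m+1}\|\|v_m\|\le\langle g_{m+1},\lambda_m-\mu\rangle-h_{m+1}\le\|g_{m+1}\|a_m+f(\mu).$$

Since $a_{m+1}\le a_m+\|v_m\|$, the first bound follows. For the second, sum the inequalities $\kappa s\|v_k\|\le f_k-f_{k+1}$. □

**5. The induction argument.** Applying Lemma 4.2 with one comparison element for the whole iteration would lose a power of $\delta$. We avoid this loss by changing the comparison element whenever the subgradients have dropped by a large fixed factor.

**Proposition 5.1.** *Let $1\le\bar n\le N$ and $0<\kappa<1$, and assume that $\cos\theta_n\ge\kappa$ for $n<\bar n$. Suppose that $\varphi(s)/s^q$ is nonincreasing for some $q<q_\kappa:=2\kappa/(1+\kappa)$. Then, with $\bar s=\min_{1\le n\le\bar n}\|g_n\|$,*

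$$\max_{n\le\bar n}\|\lambda_n\|\le C\varphi(\bar s)/\bar s,\qquad f_{\bar n}\le C\varphi(\bar s),$$

*where $C$ depends only on $\kappa$ and $q$.*

*Proof.* For $s>0$ let $n(s)$ be the largest $n\in\{0,\dots,\bar n\}$ such that $\|g_k\|\ge s$ for $1\le k\le n$. Put $\ell(s)=\max_{n\le n(s)}\|\lambda_n\|$. We claim that for every $L\ge1$,

$$\ell(s)\le\frac{18}{\kappa^2}\,L^{1-q_\kappa}\Bigl(\ell(Ls)+\frac{\varphi(s)}s\Bigr). \tag{5.1}$$

This is clear if $n(Ls)=n(s)$. Otherwise $k=n(Ls)+1$ satisfies $k\le n(s)$ and $s\le\|g_k\|<Ls$. Take $\mu=\mu_s$ and $t=\varphi(s)/s$. By (4.4) and the first part of (4.8),

$$a_n\le A:=\frac3\kappa\bigl(\ell(Ls)+t\bigr),\qquad n\le k,$$

and (4.6) gives $h_k\le LsA$. Let $\gamma$ be as in (4.7), so that $1/(1+\gamma)=1-q_\kappa$, and put $H=L^{1/(1+\gamma)}A$. Then $H\ge A\ge t$.

If $a_n\le H$ for all $n\le n(s)$, then $\ell(s)\le2H$ and (5.1) holds. If not, let $m+1$ be the first index with $a_{m+1}>H$, so that $k\le m<n(s)$. When $h_{m+1}>0$, Lemma 4.2 applies to all steps from $k$ to $m+1$ and yields

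$$h_{m+1}H^\gamma\le h_ka_k^\gamma\le LsA^{1+\gamma}=sH^{1+\gamma}.$$

Whatever the sign of $h_{m+1}$, we thus have $f_{m+1}\le s(H+t)$. For $m<n\le n(s)$, Lemma 4.3 now gives

$$a_n\le a_{m+1}+\frac{f_{m+1}}{\kappa s}\le\frac{3H+2t}\kappa.$$

Hence $\ell(s)\le6H/\kappa$, which is (5.1).

Set $\psi(s)=s\ell(s)/\varphi(s)$. Since $\varphi(Ls)\le L^q\varphi(s)$, (5.1) implies

$$\psi(s)\le18\kappa^{-2}\bigl(L^{q-q_\kappa}\psi(Ls)+L\bigr).$$

Fix $L>1$ with $18\kappa^{-2}L^{q-q_\kappa}\le1/2$. As $\psi(s)=0$ for $s>\|g_1\|$, induction along the points $L^js$ gives $\psi(s)\le36L/\kappa^2$ for all $s>0$. The choice $s=\bar s$ proves the first assertion. For the second, choose $k$ with $\|g_k\|=\bar s$. By (4.6),

$$f_{\bar n}\le f_k\le\varphi(\bar s)+\bar s\|\lambda_k-\mu_{\bar s}\|\le C\varphi(\bar s).\qquad\square$$

**6. Proofs of Theorems 2.1 and 2.2.** Let $q<2\nu_*$; for Theorem 2.1 take $q=2\nu$. For $\kappa=\kappa(\sigma)$ we have $q_\kappa=4\Lambda_\sigma/(1+\Lambda_\sigma)^2$, which equals $2\nu_*$ at $\sigma=\eta/\rho$. We can therefore fix $\tau_1\ge\tau$ so large that

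$$\kappa=\kappa\Bigl(\frac{\eta+(1+\eta)/\tau_1}{\rho}\Bigr)$$

satisfies $q_\kappa>q$. Let $\bar n\le N$ be the first index with $r_{\bar n}\le\tau_1\delta$. By (4.1) and (3.2),

$$\cos\theta_n\ge\kappa\quad(n<\bar n),\qquad\|Te_{\bar n}\|\le2c_0(\tau_1+1)\delta. \tag{6.1}$$

*Proof of Theorem 2.1.* If $\bar n\ge1$, Proposition 5.1 applied to (4.2) gives

$$\|e_{\bar n}\|\le C\|w\|\bigl(\|Te_{\bar n}\|/\|e_{\bar n}\|\bigr)^{2\nu}.$$

Thus $\|e_{\bar n}\|^{2\nu+1}\le C\|w\|\|Te_{\bar n}\|^{2\nu}$. For $\bar n=0$ this is the interpolation inequality. Now (2.9) follows from (6.1) and $\|e_N\|\le\|e_{\bar n}\|$. □

*Proof of Theorem 2.2.* We use (4.3). By (4.5), (3.2), and the concavity of $\varphi$, it suffices to prove

$$\|\lambda_N\|\le Ct,\qquad t:=\varphi(\delta)/\delta. \tag{6.2}$$

(a) If $\bar n\ge1$, then $c_1\delta\le\bar s\le C\delta$ by (3.2) and (6.1). Proposition 5.1 gives $\|\lambda_{\bar n}\|\le Ct$ and $f_{\bar n}\le C\varphi(\delta)$. For $\bar n=0$ the same bounds follow from $\lambda_0=0$ and (4.5). By Lemma 4.3, $\|\lambda_N-\lambda_{\bar n}\|\le f_{\bar n}/(\kappa_0c_1\delta)\le Ct$, and (6.2) follows.

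(b) Let $n<N$ and $\omega_n=\omega(\|e_n\|)$. The mean value inequality and (3.2) give

$$\|z_n-R_ng_{n+1}\|\le2\omega_n\|Te_n\|+\delta\le C\omega_n\|g_{n+1}\|+\delta.$$

Since $\|R_n^*R_n-I\|\le(c_0+1)\omega_n$, we get $\|R_n^*z_n-g_{n+1}\|\le C(\omega_n\|g_{n+1}\|+\delta)$, and hence

$$\sin\theta_n\le C\bigl(\omega_n+\delta/\|g_{n+1}\|\bigr). \tag{6.3}$$

Take $\mu=\mu_\delta$, so that $a_0\le t$. Let $A,L\ge1$ be constants to be chosen, and let $m\in\{0,\dots,N\}$ be maximal with $h_n\ge L\varphi(\delta)$ for $1\le n\le m$. For $n<m$, the two estimates of Lemma 4.2 imply

$$\log\frac{a_{n+1}}{a_n}\le\frac{\sin^2\theta_n}{\kappa_0}\,\Delta_n,\qquad\Delta_n=\min\Bigl\{1,\log\frac{h_n}{h_{n+1}}\Bigr\}. \tag{6.4}$$

For these $n$ we have $d_n\le2h_n$, so $\omega_n\le\tilde\omega(h_n)$ with $\tilde\omega(h)=\omega((2h/c_\Theta)^{1/p})$. Both $[\mathrm e^{-\Delta_n}h_n,h_n]$ and $[h_{n+1},\mathrm e^{\Delta_n}h_{n+1}]$ lie in $[h_{n+1},h_n]$ and have measure $\Delta_n$ with respect to $dh/h$. Therefore

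$$\sum_{n<m}\omega_n^2\Delta_n\le J:=\int_0^{d_0}\tilde\omega(\mathrm eh)^2\,\frac{dh}h<\infty,\qquad\sum_{n<m}\frac{\Delta_n}{h_{n+1}^2}\le\frac{\mathrm e^2}{2L^2\varphi(\delta)^2}. \tag{6.5}$$

We show by induction that $a_n\le At$ for $n\le m$. Suppose this holds for $n\le k$, where $k<m$. Then $a_{k+1}\le At/\kappa_0$ by (4.7), and (4.6) gives

$$\frac{\delta}{\|g_{n+1}\|}\le\frac{A\varphi(\delta)}{\kappa_0h_{n+1}},\qquad n\le k.$$

Summing (6.4) and using (6.3) and (6.5), we obtain

$$\log(a_{k+1}/t)\le C_1(J+A^2/L^2),$$

with $C_1\ge1$ independent of $A$ and $L$. The choice $A=\exp(C_1J+1)$, $L=\sqrt{C_1}\,A$ closes the induction.

If $m=N$, this proves (6.2). Otherwise $f_{m+1}\le(L+1)\varphi(\delta)$, and Lemma 4.3, with $\kappa_0$ and $s=c_1\delta$, gives first $a_{m+1}\le Ct$ and then $a_N\le Ct$. □

**7. Proof of Theorem 2.3.** We first construct a self-similar sequence that converges too slowly, and then an operator for which the scheme produces this sequence.

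Call a triple $(g,g^+,v)$ of vectors in a Hilbert space *admissible* if $g$ and $g^+$ are linearly independent and there is a symmetric positive definite $M$ on the span of the triple, with condition number less than $K^2$, such that

$$Mg^+=\alpha v\ \text{ for some }\alpha>0,\qquad\langle Mg^+,g^+\rangle=\rho^2\langle Mg,g\rangle. \tag{7.1}$$

Multiplying $v$, or the pair $(g,g^+)$, by a positive number does not affect admissibility.

**Lemma 7.1.** *Admissibility depends only on the Gram matrix of the triple, and it persists under small changes of this matrix.*

*Proof.* It makes no difference if $M$ is given on a larger space: we may compress it to the span, and conversely extend it using one of its eigenvalues. So a triple with Gram matrix $\Gamma$ can be represented by the columns of $\Gamma^{1/2}$ in $\mathbb R^3$, which depend continuously on $\Gamma$. After scaling $M$, (7.1) becomes the linear system $Mg^+=v$, $\langle Mg,g\rangle=\langle v,g^+\rangle/\rho^2$. As $g$ and $g^+$ are independent, $M\mapsto(Mg^+,\langle Mg,g\rangle)$ maps the symmetric matrices onto $\mathbb R^4$. A slightly perturbed system therefore has a solution close to $M$. □

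Put $b=1/2-\nu_0$. For parameters $Q>1$ and $\varepsilon>0$, define a diagonal operator $B$ on $\ell^2(\mathbb Z)\oplus\ell^2(\mathbb Z)$, with standard basis $\mathbf e_j,\mathbf e_j'$, by

$$B\mathbf e_j=Q^{-j}\mathbf e_j,\qquad B\mathbf e'_j=\varepsilon^{-2}Q^{-j}\mathbf e'_j.$$

Let $S$ be the shift $j\mapsto j+1$ in both summands, so that $BS=Q^{-1}SB$. Let $\Phi(u)=\langle Bu,u\rangle^{p'/2}/p'$, with gradient $\nabla\Phi(u)=\langle Bu,u\rangle^{p'/2-1}Bu$. In the construction we write $c=Q^b$. Then

$$\Phi(cSu)=Q^{-p'\nu_0}\Phi(u),\qquad\nabla\Phi(cSu)=Q^{-p'\nu_0-b}S\nabla\Phi(u). \tag{7.2}$$

A step from $u$ to $u^+$ is called admissible if $(\nabla\Phi(u),\nabla\Phi(u^+),u-u^+)$ is admissible.

**Lemma 7.2.** *Under the assumptions of Theorem* 2.3 *there are $Q$, $\varepsilon$, a number $k\in\{1,2\}$, and finitely supported vectors $u_0,\dots,u_k$ with $u_k=cSu_0$, such that each step from $u_n$ to $u_{n+1}$ is admissible.*

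*Proof.* Consider

$$u=\sum_{j\in\mathbb Z}Q^{-jb}\prod_{i\ge j}(1+Q^{-i})^{-1}\,\mathbf e_j,\qquad u^-=c^{-1}S^{-1}u.$$

The coefficients decay geometrically as $j\to\infty$, and faster than any geometric sequence as $j\to-\infty$. So the moments $m_i=\langle B^iu,u\rangle$ are finite for $i\ge0$. Comparing coefficients shows that $u^-=c^{-2}(I+B)u$. Computing the moments of $u^-$ from both formulas gives

$$2m_{i+1}+m_{i+2}=(c^2Q^i-1)m_i. \tag{7.3}$$

Let $v=u^--u=c^{-2}(Bu-(c^2-1)u)$. By (7.3) with $i=0$ we have $\|v\|^2=m_2/c^2$. Using also $i=1$, we find

$$\frac{\langle v,Bu\rangle}{\|v\|\|Bu\|}=\frac1c\Bigl(1-(c^2-1)\frac{m_1}{m_2}\Bigr)=\frac1c\Bigl(1-\frac{c^2-1}{c^2Q-1}\Bigl(2+\frac{m_3}{m_2}\Bigr)\Bigr). \tag{7.4}$$

The case $i=2$ gives $0\le m_3/m_2\le(c^2Q^2-1)/2$. Furthermore,

$$\|Bu^-\|=\frac Qc\|Bu\|,\qquad\langle Bu^-,Bu\rangle=\frac{m_2+m_3}{c^2}. \tag{7.5}$$

*Case* (b). Take $Q=1/\rho$ and $\varepsilon=1$, and let $b\to0$. By dominated convergence, $Bu$ tends to a vector $g^0$ and $Bu^-$ tends to $(I+B)g^0$. These are independent, because $g^0$ has a nonzero coefficient at every $\mathbf e_j$. By (7.4), $\hat v\to\hat g^0$, and by (7.5), $\|g^0\|=\rho\|(I+B)g^0\|$. The limiting triple is thus admissible with $M=I$. By Lemma 7.1 the step from $u^-$ to $u$ is admissible for small $b$. The same then holds for the step from a sufficiently long finite section $u_0$ of $u^-$ to $u_1=cSu_0$.

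*Case* (a). Keep $b$ fixed and let $Q\to1$. By (7.5) and (7.2), $\|Bu^--Bu\|/\|Bu\|\to0$ and $\Phi(u^-)/\Phi(u)\to1$. The cosine (7.4) tends to

$$\kappa:=\frac{1-2b}{1+2b}=\frac{\nu_0}{1-\nu_0}.$$

The assumption on $\nu_0$ says that $2K/(1+K^2)<\kappa\le\rho$. With $\sigma=\sqrt{1-\kappa^2}$ and $\beta=\sqrt{1-\rho^2}$, this means

$$\beta\le\sigma,\qquad\frac{1+\sigma}{1-\sigma}<K^2. \tag{7.6}$$

The step from $u^-$ to $u$ has the desired angle, but it is too short to reduce the residual by the factor $\rho$. We therefore precede it by a step that creates a residual component which is easy to remove. Let $u_0$ be a finite section of $u^-$, and set

$$u_1=u_0-\varepsilon Bu_0-\varepsilon^2\beta\|Bu_0\|\mathbf e_0',\qquad u_2=cSu_0.$$

As $\varepsilon\to0$ we have

$$\frac{u_0-u_1}\varepsilon\to Bu_0,\qquad Bu_1\to Bu_0-\beta\|Bu_0\|\mathbf e_0',\qquad\Phi(u_1)\to\Phi(u_0).$$

Let first $\varepsilon\to0$, then the section exhaust $\mathbb Z$, and then $Q\to1$. After normalization, the Gram matrices of the two steps converge to those of the triples

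$$\bigl((1,0,0),\,(1,0,-\beta),\,(1,0,0)\bigr)\qquad\text{and}\qquad\bigl((1,0,-\beta),\,(1,0,0),\,(\kappa,\sigma,0)\bigr).$$

These satisfy (7.1) with

$$M=\begin{pmatrix}1&0&\beta\\0&1&0\\\beta&0&1\end{pmatrix}\qquad\text{and}\qquad M=\begin{pmatrix}\kappa^2&\kappa\sigma&0\\\kappa\sigma&1+\sigma^2&0\\0&0&\kappa^2/\rho^2\end{pmatrix},$$

respectively. The eigenvalues are $1,1\pm\beta$ and $\kappa^2/\rho^2,1\pm\sigma$, and all lie in $[1-\sigma,1+\sigma]$. By (7.6) both triples are admissible, and Lemma 7.1 completes the proof. □

*The iterates.* Extend the sequence by $u_{n+k}=cSu_n$. By (7.2) all steps are admissible. Choose $j_0$ such that all $u_n$ are supported in $j\ge j_0$, and let $\mathcal X=\mathcal Y\cong\ell^2$ be the closed span of the corresponding basis vectors. On this space $T=B^{1/2}$ is compact and injective. Put

$$\xi_n=Tu_n,\qquad x_n=\|\xi_n\|^{p'-2}\xi_n,\qquad g_n=Tx_n=\nabla\Phi(u_n),\qquad v_n=u_n-u_{n+1}.$$

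Then $\xi_n=\Theta'(x_n)$ and $\|x_n\|^p=p'\Phi(u_n)$. Since $\chi=p'\nu_0/(p'\nu_0+b)$, (7.2) shows that $\|x_n\|^p/\|g_{n-1}\|^\chi$ is periodic in $n$. Hence

$$\|x_n\|^p\ge c_2\|g_{n-1}\|^\chi,\qquad n\ge1, \tag{7.7}$$

with $c_2>0$. Multiplying all $u_n$ by a small number makes $x_0$ as small as we like.

The $g_n$ are nonzero and tend to zero. They are distinct, because $T$ is injective and $\Phi(u_n)-\Phi(u_{n+1})\ge\langle g_{n+1},v_n\rangle>0$. We can thus choose disjoint closed balls $U_n$ about the $g_n$, with radii at most $\|g_n\|/2$.

*The operator.* Let $M_n$ belong to the triple $(g_n,g_{n+1},v_n)$, and let $\mathcal V_n$ be the span of this triple. Normalize $M_n$ by $\langle M_ng_n,g_n\rangle=\|g_n\|^2$, so that $1$ lies between its extreme eigenvalues, and write $M_ng_{n+1}=\alpha_nv_n$. In an orthonormal basis of $\mathcal V_n$ beginning with $\hat g_n$, take the Cholesky factorization

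$$(1-t)I+tM_n=P_n(t)^*P_n(t),\qquad0\le t\le1,$$

with $P_n(t)$ upper triangular. Extend $P_n(t)$ by the identity on $\mathcal V_n^\perp$. Then $P_n$ is smooth, $P_n(0)=I$, and $P_n(t)g_n=g_n$. The norms of $P_n(t)$ and $P_n(t)^{-1}$, and their product, are less than $K$, uniformly in $t$.

Given $\varepsilon_n>0$, choose a smooth $\psi_n:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond half the radius of $U_n$, and satisfies

$$|s\psi_n'(s)|\,\max_t\|P_n'(t)\|\le\varepsilon_n.$$

A sufficiently slowly varying function of $\log s$ will do. Define $F(x)=G(Tx)$, where

$$G(\zeta)=P_n\bigl(\psi_n(\|\zeta-g_n\|)\bigr)\zeta\quad\text{for }\zeta\in U_n,\qquad G(\zeta)=\zeta\quad\text{elsewhere}.$$

The balls accumulate only at $0$, so $F$ is smooth away from $0$. Since $P_n'(t)\zeta=P_n'(t)(\zeta-g_n)$,

$$\bigl\|G'(\zeta)-P_n\bigl(\psi_n(\|\zeta-g_n\|)\bigr)\bigr\|\le\varepsilon_n,\qquad\zeta\in U_n. \tag{7.8}$$

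For small $\varepsilon_n$, condition (2.5) therefore holds with $c_0=K$, $R(x)=G'(Tx)$ for $x\ne0$, and $R(0)=I$.

If $Tx\in U_n$, then (7.8) gives

$$\|F(x)-F'(x)x\|\le\varepsilon_n\|Tx\|\le K\varepsilon_n\|F(x)\|,$$

while $\|x\|\ge\|g_n\|/(2\|T\|)$. For all other $x\neq0$ the left-hand side vanishes. Requiring $K\varepsilon_n\le\eta\min\{1,\|g_n\|/(2\|T\|)\}$ yields the stated form of (2.6).

For $Tx\in U_n$ we also have

$$\|F'(x)-T\|\le(K+1)\,\|T|_{\mathcal V_n}\|+\varepsilon_n\|T\|.$$

This tends to zero as $n\to\infty$, because the supports of the spaces $\mathcal V_n$ move to $j=+\infty$. Thus $F'(x)\to T$ as $x\to0$. Since $F$ is continuous at $0$, it is continuously Fréchet differentiable, with $F'(0)=T$.

*The run of the scheme.* We have $F(x_n)=g_n$ and $F'(x_n)=P_n(1)T$. For $y^\delta=0$ the linearized residual at $x_{n+1}$ is

$$z_n=g_n+P_n(1)(g_{n+1}-g_n)=P_n(1)g_{n+1}.$$

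By (7.1),

$$\|z_n\|=\rho\|g_n\|,\qquad F'(x_n)^*z_n=TM_ng_{n+1}=\alpha_n(\xi_n-\xi_{n+1}).$$

These are the conditions (2.4), which characterize the unique solution of (2.3). So the scheme produces the sequence $(x_n)$. For $\delta<\|g_0\|/\tau$ we have $\|g_{N-1}\|>\tau\delta$, and (7.7) gives (2.11). □

*Remark* 7.3. In these examples $\Theta_0(x)-\Theta_0(0)\ge\Theta(x)-\|u_0\|\|Tx\|$. Hence (2.10) holds with $E=\Theta$ and linear $\varphi$. As $\mathcal B$ is bounded, it also holds with $\varphi(s)=Cs^q$ for $0<q\le1$, as claimed in Section 2.

*Remark* 7.4. Since $\dim\mathcal V_n\le3$, the factors $P_n(t)$ tend to $I$ uniformly as $K\to1$. For every $\rho$, case (b) thus provides examples in which $\sup_x\|R(x)-I\|$ is arbitrarily small. The tangential cone condition then holds for all pairs of points with an arbitrarily small constant, and by scaling the source element can be made small too. Under these hypotheses the iteratively regularized Gauß-Newton method, with large enough $\tau$, is of optimal order for $\nu<1/2$ [**2, 16**], whereas the Levenberg-Marquardt scheme fails to be so for $\nu>\nu_0$.
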